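# Exact almost-sure limit sets for constant-gain algorithms with state-dependent noise on the circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-gain algorithm with state-dependent Markov noise is run for every gain $\varepsilon$ on one sequence of i.i.d. innovations, over a finite horizon. The main result concerns noise generated by orientation-preserving circle homeomorphisms that depend on a single coordinate of the estimate and increase strictly with it. Under unique ergodicity, regularity, and nondegeneracy conditions, we determine the almost-sure accumulation points of the trajectories as $\varepsilon\searrow0$. They are exactly the solutions of a differential inclusion between the usual mean field and a second mean field built from the inverse maps. Hence the ODE method holds almost surely if and only if the two fields agree along the ODE solution.

Two further theorems give rates. For smooth nondegenerate scalar algorithms driven by uniform random rotations, the error has exact order $\varepsilon^{1/3}$. For noise on a bounded Polish space that contracts in mean, with bounded updates, coefficients that are Lipschitz in mean, and a smooth mean field, we prove a strong invariance principle and a functional law of the iterated logarithm. Contraction of all moments of order $p<1$ does not ensure even convergence.

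**Key words.** stochastic approximation, fully coupled averaging, law of the iterated logarithm, random circle maps, differential inclusion

**AMS subject classifications.** 60F15, 60F17, 62L20, 34C29

## 1. Introduction

Consider the recursion

$$X^\varepsilon_{n+1}=F(\theta^\varepsilon_n,X^\varepsilon_n,U_{n+1}),\qquad \theta^\varepsilon_{n+1}=\theta^\varepsilon_n+\varepsilon H(\theta^\varepsilon_n,X^\varepsilon_{n+1},U_{n+1}), \tag{1.1}$$

started from a nonrandom point $(\theta_*,x_*)$. The *estimates* $\theta_n^\varepsilon$ lie in $\mathbb R^d$, the *noise* $X^\varepsilon_n$ lies in a metric space, and the i.i.d. *innovations* $U_n$ are shared by all gains $\varepsilon\in(0,1]$. This is the state-dependent model of Benveniste, Métivier, and Priouret [3], realized by random maps.

Fix a horizon $T\in(0,\infty)$, and let $\theta^\varepsilon(\cdot)$ be the piecewise-linear function with $\theta^\varepsilon(n\varepsilon)=\theta_n^\varepsilon$. The ODE method asserts that $\theta^\varepsilon$ converges in probability, uniformly on $[0,T]$, to the solution of

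$$\dot\theta^0=h(\theta^0),\qquad\theta^0(0)=\theta_*. \tag{1.2}$$

Here $h(\theta)$ is the stationary mean of $H$ when $\theta$ is frozen.

For the linear stochastic gradient algorithm with exogenous data, Joslin and Heunis [9] obtained a much finer statement. Convergence is almost sure as $\varepsilon\searrow0$ through all real values, and the error obeys a functional law of the iterated logarithm (LIL). They left two matters unresolved. One is whether such a law holds for general algorithms like those of [3]. The other is how to formulate and prove a strong invariance principle when the gain is constant.

The answer to the first question is negative, and quite different laws can take the place of the LIL. For example, let $U_n$ be uniform on $[0,1]$, let $g(x)=x+(\kappa/2\pi)\sin2\pi x$ with $0\le\kappa<1$, and take

$$X^\varepsilon_{n+1}=g^{-1}(X^\varepsilon_n+\theta^\varepsilon_n+U_{n+1})\bmod 1,\qquad\theta^\varepsilon_{n+1}=\theta^\varepsilon_n+\varepsilon[\cos2\pi X^\varepsilon_{n+1}-\theta^\varepsilon_n], \tag{1.3}$$

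with $\theta_*\neq\kappa/2$. For each fixed gain the variables $X^\varepsilon_n$, $n\ge1$, are i.i.d. with density $g'$. A single run is therefore the simplest case of the algorithm in [9], with $h(\theta)=\kappa/2-\theta$. Nevertheless, if $\kappa>0$, the accumulation points of $\theta^\varepsilon$ are almost surely *all* absolutely continuous functions satisfying

$$\phi(0)=\theta_*,\qquad 0\le\dot\phi+\phi\le\kappa/2 .$$

If $\kappa=0$, convergence holds, but at rate $\varepsilon^{1/3}$.

We prove three theorems.

* **Theorem 3.1**, the main result, identifies the accumulation set when the noise maps are circle homeomorphisms that increase strictly with one coordinate of $\theta$ and ignore the others. It assumes unique ergodicity of the forward and backward noise, a full-support condition, Lipschitz regularity, and a nonzero initial drift in that coordinate. One more nondegeneracy condition is needed when $d>1$. The theorem gives a necessary and sufficient condition for almost-sure convergence in this class.
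* **Theorem 3.2** gives the exact rate $\varepsilon^{1/3}$ for uniform random rotations, with $d=1$ and smooth nondegenerate $H$.
* **Theorem 3.4** answers both questions positively for noise on a bounded Polish space that contracts in mean. The updates must be bounded, the coefficients Lipschitz in mean, and $h$ smooth. Discontinuous coefficients are allowed if the gains range over a countable dense set. Example (1.3) shows that the order of the contracted moment cannot be lowered.

Earlier LILs in averaging concern exogenous noise. Besides [9], they include those of Kouritzin and Heunis [15] and Kifer [13], who also proves an almost-sure Gaussian approximation for updates of product form. Keslin and Wu [11] construct Gaussian couplings for individual runs of constant-gain stochastic gradient descent.

For state-dependent noise, almost-sure convergence is known to fail in particular examples. Neishtadt's example rests on capture into a resonance (see [12, section 1.2]). Bakhtin and Kifer [2] gave examples with expanding maps and with Markov chains; see also [14]. In the other direction, Kifer [12, Remark 2.3.6] proved almost-sure convergence for a fast Brownian rotation, a continuous-time relative of the model in Theorem 3.2. Theorem 3.1 goes beyond examples by finding the entire limit set for a class of algorithms. This class includes noise that synchronizes exponentially fast.

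Two known phenomena are close in spirit. Guckenheimer and Ilyashenko [8] found that special values of $\varepsilon$ make a deterministic system on the torus follow a repelling curve. Gorodetski and Kleptsyn [7] found exceptional parameters for monotone families of random matrix products. Our proof uses upper and lower solutions of a monotone recurrence, as in Angenent [1], together with shooting. The new step is to construct one of these solutions by running a stochastic algorithm backward in time.

Section 2 lists the conditions. Section 3 states the results and deduces the main one from two auxiliary theorems, which are proved in sections 4 and 5. Sections 6 and 7 prove the two rate theorems. Section 8 contains the technical lemmas, and section 9 records the results quoted from the literature.

## 2. Conditions

**Notation 2.1.** The sequence $\{U_n,\ n\in\mathbb Z\}$ is i.i.d. with law $\mu$ on a Polish space $\mathbb U$. We put $\mathcal F_n=\sigma(U_k,\ k\le n)$ and write $U$ for a generic innovation. The maps $F,H$ are Borel, and $\mathbb T=\mathbb R/\mathbb Z$. For $\theta\in\mathbb R^d$, $\ell\theta$ is its first coordinate and $\theta^\perp$ lists the others; $e_1$ is the first basis vector. A *run* is a solution of (1.1). The supremum norm on $C[0,T]$ is $\|\cdot\|$. Positive constants $c,C$ may change from line to line.

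The main result uses four conditions.

**(C1)** The noise takes values in $\mathbb T$, the space $\mathbb U$ is compact, and $F(\theta,x,u)=f(\ell\theta,x,u)\bmod1$. The map $f:\mathbb R\times\mathbb R\times\mathbb U\to\mathbb R$ is continuous and strictly increasing in each of its first two arguments, with $f(s,x+1,u)=f(s,x,u)+1$. The function $H$ is continuous, and is Lipschitz in $\theta$ uniformly in $(x,u)$.

For frozen $s$, the *forward chain* on $\mathbb T$ applies independent copies of $f(s,\cdot,U)$. The *backward chain* applies their inverses.

**(C2)** For each $s$ these chains have unique invariant laws, $\pi_s^+$ and $\pi_s^-$ respectively, and $\pi_s^-$ has full support.

Define

$$h_+(\theta)=\iint H(\theta,F(\theta,x,u),u)\,\pi^+_{\ell\theta}(dx)\mu(du),\qquad h_-(\theta)=\iint H(\theta,x,u)\,\pi^-_{\ell\theta}(dx)\mu(du).$$

Thus $h_+$ is the field $h$ of (1.2).

**(C3)** Both $h_+$ and $h_-$ are locally Lipschitz, and $\ell h_+(\theta_*)\ne0$.

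**(C4)** Either $d=1$, or $\ell h_--\ell h_+$ has no zero.

**Remark 2.2.** Suppose (C1) holds with $f(s,x,(v,w))=g_v(x)+s+w$, where $w$ is independent of $v$ and has a positive $C^1$ density modulo one. This is the form of a noisy phase loop with frequency correction $s$. Both chains satisfy a uniform Doeblin condition, and their kernels are Lipschitz in $s$ in total variation. So (C2) and the regularity in (C3) hold.

In (1.3), $\pi^+_s$ has density $g'$ and $\pi^-_s$ is uniform. Hence $h_+(\theta)=\kappa/2-\theta$ and $h_-(\theta)=-\theta$.

**Remark 2.3.** At a given $\theta$, the equality $h_+=h_-$ holds for every $H$ exactly when $\mu$-almost every noise map sends $\pi^+$ to $\pi^-$. Averaging over $u$ then gives $\pi^+=\pi^-$. So the two fields differ for some $H$ unless almost all the maps preserve a common probability measure.

For the LIL we replace (C1)–(C4) by the next two conditions. Put $G(\theta,x,u)=H(\theta,F(\theta,x,u),u)$.

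**(C5)** The noise takes values in a complete separable metric space with metric $\rho\le1$. For each ball in $\mathbb R^d$ there are $\lambda\in(0,1)$ and $C$ such that, for $\theta,\theta'$ in the ball, $|G(\theta,\cdot,\cdot)|\le C$ and

$$E\rho(F(\theta,x,U),F(\theta',x',U))\le\lambda\rho(x,x')+C|\theta-\theta'|, \tag{2.1}$$

$$E|G(\theta,x,U)-G(\theta',x',U)|\le C\big(\rho(x,x')+|\theta-\theta'|\big). \tag{2.2}$$

By (2.1), starting the frozen chain in the remote past gives an a.s. limit $Y_n(\theta)$. This is a stationary $\{\mathcal F_n\}$-adapted version of the chain, and $h(\theta)=EG(\theta,Y_0(\theta),U_1)$.

**(C6)** The field $h$ has a locally Lipschitz derivative, and (1.2) has a solution on $[0,T]$.

**Remark 2.4.** Condition (C5) does not require continuity. For instance, it covers finite chains with positive, Lipschitz transition probabilities, simulated by inverting the distribution function, with $H=H(\theta,x)$ Lipschitz in $\theta$.

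## 3. The main results

Let $S^T$ be the set of solutions on $[0,T]$ of

$$\dot\phi=(1-\alpha)h_+(\phi)+\alpha h_-(\phi),\qquad\phi(0)=\theta_*, \tag{3.1}$$

as $\alpha$ ranges over measurable maps $[0,T]\to[0,1]$. Under (C1)–(C3) this set is compact in $C[0,T]$, by the Arzelà–Ascoli theorem and weak compactness of the controls.

**Theorem 3.1.** *Suppose (C1)–(C4). With probability one, for every $\gamma>0$,*

$$\{\theta^\varepsilon:\ a\le\varepsilon\le(1+\gamma)a\}\longrightarrow S^T\qquad(a\searrow0)$$

*in the Hausdorff metric of $C[0,T]$. In particular, $S^T$ is a.s. the set of accumulation points of $\theta^\varepsilon$ as $\varepsilon\searrow0$. The event $\|\theta^\varepsilon-\theta^0\|\to0$ has probability one if $h_+=h_-$ on $\theta^0([0,T])$, and probability zero otherwise.*

For rotations the two fields coincide, but the LIL still fails.

**Theorem 3.2.** *Let $d=1$, let $F(\theta,x,u)=x+\theta+u\bmod1$, and let $U$ be uniform on $[0,1]$. Let $H=H(\theta,x)$ be $C^2$ and uniformly Lipschitz in $\theta$. Suppose that $H(\theta_*,\cdot)$ is nonconstant and has nonzero integral. Then there are constants $0<c<C<\infty$ such that, a.s., for all sufficiently small $a$,*

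$$c\,a^{1/3}\le\sup_{a\le\varepsilon\le2a}\|\theta^\varepsilon-\theta^0\|\le C\,a^{1/3}.$$

**Notation 3.3.** Under (C5) and (C6), let $P_\theta$ be the frozen transition operator and put $g_\theta(x)=EG(\theta,x,U)$. Following the Poisson equation method of [3], define

$$\nu_\theta=\sum_{k\ge0}\big(P_\theta^kg_\theta-h(\theta)\big),\qquad D(\theta,x,u)=G(\theta,x,u)-g_\theta(x)+\nu_\theta(F(\theta,x,u))-P_\theta\nu_\theta(x).$$

Then $D_n(\theta)=D(\theta,Y_{n-1}(\theta),U_n)$ is a stationary martingale difference sequence. Its covariance $A(\theta)$ is the usual asymptotic covariance of the updates.

Take an orthonormal basis $\{\xi_i\}$ of $L^2(\mathcal F_1)$ and set $\sigma_i(\theta)=E[D_1(\theta)\xi_i]$. Given independent standard Brownian motions $B_i$, let $W^\varepsilon(\tau)$ be a version, jointly continuous in $(\varepsilon,\tau)$, of

$$W^\varepsilon(\tau)=\varepsilon^{1/2}\sum_i\int_0^{\tau/\varepsilon}\sigma_i(\theta^0(\varepsilon s))\,dB_i(s).$$

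Finally, let $\mathcal G(w)$ be the solution of $v(\tau)=w(\tau)+\int_0^\tau\nabla h(\theta^0(s))v(s)\,ds$.

**Theorem 3.4.** *Suppose (C5) and (C6). Let $\varepsilon\searrow0$ through a fixed countable dense set $\mathcal E\subset(0,1]$, or through all of $(0,1]$ if $F$ and $G$ are continuous in $(\theta,x)$. Put $\Theta^\varepsilon=\varepsilon^{-1/2}(\theta^\varepsilon-\theta^0)$.*

(i) *On an extension of the probability space there are independent Brownian motions $B_i$, the same for all gains, such that for some $\delta>0$,*

$$\|\Theta^\varepsilon-\mathcal G(W^\varepsilon)\|=O(\varepsilon^\delta)\quad a.s.$$

(ii) *Almost surely, $\Theta^\varepsilon/\sqrt{2\log\log\varepsilon^{-1}}$ approaches the compact set $\mathcal G(K_W)$ and accumulates at each of its points, where*

$$K_W=\Big\{\int_0^\cdot A^{1/2}(\theta^0(s))u(s)\,ds:\ \int_0^T|u|^2\,ds\le1\Big\}.$$

The constraint defining $K_W$ has no factor $1/2$, unlike the one printed in [9]. The normalization $\sqrt{2\log\log\varepsilon^{-1}}$ corresponds to the Cameron–Martin unit ball.

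**Remark 3.5.** Example (1.3) with $\kappa>0$ shows that (2.1) is sharp. Let $\rho$ be arc distance. For $0<t\le1/2$, the variable $t^{-1}[g^{-1}(U+t)-g^{-1}(U)]$ is nonconstant with mean one, and so is its limit as $t\to0$. Thus (C5) and (C6) hold, except that $\lambda=1$. By strict concavity and compactness, for each $p\in(0,1)$ there is also $\lambda_p<1$ with

$$E\rho(F(\theta,x,U),F(\theta,x',U))^p\le\lambda_p\,\rho(x,x')^p.$$

So any two given frozen orbits approach each other exponentially fast a.s. Yet Theorem 3.1 shows that $\theta^\varepsilon$ a.s. fails to converge.

**Remark 3.6.** The proof of Theorem 3.1 has two parts. First, every frozen noise orbit, however it is selected, has average update $h_+$ or $h_-$. This confines the accumulation points to $S^T$. Second, the rate at which the noise winds around the circle determines $\ell\theta$. We can therefore steer the estimates by choosing a gain for which the lifted noise stays in a prescribed corridor.

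Given $C$ and a large integer $N$, a *slow path* is a sequence $(\vartheta_n,x_n)\in\mathbb R^d\times\mathbb R$, indexed by an interval of integers in $[0,CN]$, such that

$$x_{n+1}=f(\ell\vartheta_n,x_n,U_{n+1}),\qquad|\vartheta_n|\le C,\qquad|\vartheta_{n+1}-\vartheta_n|\le C/N.$$

It may depend on the innovations in any way. Write $H_k=H(\vartheta_k,x_{k+1},U_{k+1})$. Since $H$ has linear growth, runs with gain of order $1/N$, lifted to $\mathbb R$, are slow paths over any fixed horizon.

**Theorem 3.7** (proved in section 4). *Suppose (C1)–(C3). There is a continuous, strictly increasing function $r:\mathbb R\to\mathbb R$ with the following property. Almost surely, for every $C$ and $v\in\mathbb R^d$, uniformly over all slow paths and indices $m\le n$,*

$$x_n-x_m=\sum_{k=m}^{n-1}r(\ell\vartheta_k)+o(N), \tag{3.2}$$

$$\sum_{k=m}^{n-1}v\cdot H_k\le\sum_{k=m}^{n-1}\max\{v\cdot h_+(\vartheta_k),\,v\cdot h_-(\vartheta_k)\}+o(N). \tag{3.3}$$

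*Moreover, $\operatorname{dist}(\theta^\varepsilon,S^T)\to0$ a.s. as $\varepsilon\searrow0$.*

**Theorem 3.8** (proved in section 5). *Suppose (C1)–(C4), and fix $\phi\in S^T$ and $\eta,\gamma>0$. Almost surely, for all large $N$, the interval $I_N=[1/N,(1+\gamma)/N]$ contains a gain with $\|\theta^\varepsilon-\phi\|\le\eta$.*

*Proof of Theorem 3.1.* Theorem 3.7 gives one half of the Hausdorff convergence. For the other half, take rational $\eta,\gamma>0$ and apply Theorem 3.8, with $\gamma/2$ in place of $\gamma$, to a finite $\eta$-net of $S^T$. For small $a$ and $N=\lfloor1/a\rfloor$, the resulting interval $I_N$ lies in $[a,(1+\gamma)a]$.

If the two fields agree along $\theta^0$, then $\theta^0$ solves (3.1) for every control, so $S^T=\{\theta^0\}$. Otherwise the control $\alpha\equiv1$ gives a second element of $S^T$. ∎

## 4. Proof of Theorem 3.7

Consider a random slow path on a nonrandom interval $[n_0,n_1]$. Call it *forward* if, for each $n$, the innovations $(U_k)_{n<k\le n_1}$ are independent of

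$$\big((\vartheta_k,x_k)_{n_0\le k\le n},\ (U_k)_{n_0<k\le n}\big).$$

Call it *backward* if, for each $n$, the innovations $(U_k)_{n_0<k\le n}$ are independent of

$$\big((\vartheta_k,x_k)_{n\le k\le n_1},\ (U_k)_{n<k\le n_1}\big).$$

**Lemma 4.1** (proved in section 8). *Suppose (C1)–(C3), and fix $C$ and $\eta>0$. There is $c>0$ such that, for large $N$, every forward path satisfies*

$$P\Big[\max_{m\le n}\Big|\sum_{k=m}^{n-1}\big(H_k-h_+(\vartheta_k)\big)\Big|>\eta N\Big]\le e^{-cN}.$$

*Every backward path satisfies the same bound with $h_-$ in place of $h_+$.*

In Steps 1–3 we freeze $\theta$ and put $s=\ell\theta$. Let $f_n=f(s,\cdot,U_n)\circ\dots\circ f(s,\cdot,U_1)$, let $F_n$ be the induced circle map, and set

$$\Sigma_n(x)=\sum_{k=1}^nH(\theta,F_kx,U_k).$$

**Step 1: all frozen orbits.** We claim that a.s., for every $x$, the average $\Sigma_n(x)/n$ tends to $h_+(\theta)$ or to $h_-(\theta)$.

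We use Furstenberg's martingale, a standard tool for random circle maps [5]. Put $m_n(J)=\pi_s^-(F_nJ)$. Invariance of $\pi_s^-$ makes $\int\varphi\,dm_n$ a bounded martingale for every continuous $\varphi$. Hence $m_n$ converges weakly a.s. to a random probability measure $m_\infty$, and $E[m_\infty\mid\mathcal F_n]=m_n$.

Adjoin a point $y$ whose conditional law, given all the innovations, is $m_\infty$. Given $\mathcal F_N$, the point $F_Ny$ has law $\pi_s^-$, so it is independent of $\mathcal F_N$. Lift the orbit $(F_ny)_{0\le n\le N}$ so that its last point lies in $[0,1)$. This gives a backward path. By Lemma 4.1 and the Borel–Cantelli lemma, $\Sigma_N(y)/N\to h_-(\theta)$ a.s. Consequently, a.s., this limit holds at every atom of $m_\infty$.

Lemma 4.1 also shows that a.s. the limit is $h_+(\theta)$ at every rational starting point. Suppose $x$ is not an atom of $m_\infty$. For any $\eta>0$ it lies in a nondegenerate closed arc $J$ with $m_\infty(J)<\eta$. Then $\pi_s^-(F_nJ)<\eta$ for all large $n$. By full support, arcs of small $\pi_s^-$-measure are uniformly short. Comparing $x$ with a rational point of $J$ and letting $\eta\to0$ gives $\Sigma_n(x)/n\to h_+(\theta)$. This proves the claim.

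**Step 2: uniformity in the starting point.** Fix $v$ and put $q(\theta)=\max\{v\cdot h_+(\theta),v\cdot h_-(\theta)\}$. By Step 1, the open sets

$$\{x:\ v\cdot\Sigma_n(x)<n(q(\theta)+\eta)\},\qquad n\ge1,$$

cover $\mathbb T$ a.s. By compactness there is a nonrandom $R$ such that the first $R$ of them cover $\mathbb T$ with probability at least $1-\eta$. Call a time $k$ good if this event occurs for $U_{k+1},U_{k+2},\dots$.

Cut any orbit of length $L$ from the left, as in [10]. At a good time, remove a segment of length at most $R$ whose average is below $q(\theta)+\eta$. At any other time, remove one step. This gives

$$E\max_xv\cdot\Sigma_L(x)\le L(q(\theta)+\eta)+C(\eta L+R).$$

Since $\eta$ is arbitrary,

$$\limsup_{L\to\infty}L^{-1}E\max_xv\cdot\Sigma_L(x)\le q(\theta). \tag{4.1}$$

**Step 3: the rotation number.** The displacement $f_n(x)-x$ varies by at most one as $x$ varies. So $a_n(s)=Ef_n(0)$ satisfies $|a_{n+m}-a_n-a_m|\le1$. It follows that $a_n/n$ has a limit $r$, with $|a_n-nr|\le1$. Thus $r$ is continuous, and

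$$E\max_x\{\pm(f_L(x)-x)\}\le\pm Lr(s)+2. \tag{4.2}$$

To see that $r$ is strictly increasing, let $\tilde\pi$ be the periodic lift of $\pi_s^-$. Invariance gives $E\tilde\pi(f(s,J,U))=\tilde\pi(J)$ for every bounded half-open interval $J$. For $s'>s$, strict monotonicity, compactness, and full support give

$$c_0=\inf_{x,u}\tilde\pi\big((f(s,x,u),f(s',x,u)]\big)>0.$$

Let $y_n\le y'_n$ be the lifted orbits of $0$ at $s$ and $s'$. Splitting $(y_{n+1},y'_{n+1}]$ at $f(s,y_n',U_{n+1})$ shows that $E\tilde\pi((y_n,y_n'])$ increases by at least $c_0$ per step. Hence $E(y'_n-y_n)\ge c_0n-1$, and $r(s')\ge r(s)+c_0$.

**Step 4: slowly varying parameters.** We use a covering argument like that of [7, Proposition 2.1]. Fix $\eta>0$. By (4.1) and uniform continuity, each $\theta$ has an integer $L$ and an open neighborhood $O$ such that $q$ varies by less than $\eta$ on $O$ and $E\Psi\le L(q(\theta)+\eta)$. Here $\Psi$ is the supremum of $\sum_{k<L}v\cdot H_k$ over all $x_0$ and all $\vartheta_0,\dots,\vartheta_{L-1}\in O$.

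The shifts $\Psi_j$ of $\Psi$ by $jL$ steps are bounded and i.i.d. Therefore

$$\max_{i\le CN}\Big|\sum_{j<i}(\Psi_j-E\Psi)\Big|=o(N)\quad\text{a.s.}$$

Finitely many of the sets $O$ cover $\{|\theta|\le C\}$. For some $\delta>0$, any slow path stays in one of them throughout any window of $\delta N$ steps. On that window, $\sum v\cdot H_k$ is at most $O(1)$ plus a sum of consecutive $\Psi_j$. Adding a bounded number of windows gives (3.3) with an extra error $O(\eta N)$. Let $\eta$, $C$, and $v$ range over countable sets, and use continuity in $v$. This proves (3.3). The same argument, with (4.2) in place of (4.1), proves (3.2).

Finally, the functions $\theta^\varepsilon$ are uniformly Lipschitz. By (3.3), every accumulation point $\phi$ satisfies $v\cdot\dot\phi\le\max\{v\cdot h_+(\phi),v\cdot h_-(\phi)\}$ a.e., for all rational $v$. So $\dot\phi$ lies a.e. in the segment joining $h_+(\phi)$ and $h_-(\phi)$, which means that $\phi\in S^T$. ∎

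## 5. Proof of Theorem 3.8

**Notation 5.1.** Put $M=\lfloor TN\rfloor$, and let $x_n^\varepsilon$ be the noise lifted to $\mathbb R$ by $f$. It is continuous in $\varepsilon$. For continuous $\psi$ write

$$R_\psi(\tau)=\int_0^\tau r(\ell\psi(t))\,dt.$$

Let $\Lambda\ge1$ be a Lipschitz constant for $H$ in $\theta$, and for $h_\pm$ on a ball containing the unit neighborhood of all paths in $S^T$.

An *upper barrier* will be a real sequence $(b_n)$ that a run cannot touch from below without crossing it:

$$x^\varepsilon_{n-1}\le b_{n-1}\ \text{ and }\ x_n^\varepsilon=b_n\quad\Longrightarrow\quad x^\varepsilon_{n+1}>b_{n+1}. \tag{5.1}$$

For a *lower barrier* both inequalities are reversed.

**Lemma 5.2.** *Let $\psi:[0,T]\to\mathbb R^d$ be Lipschitz, and suppose that for some $\beta>0$,*

$$\ell\dot\psi\le\max\{\ell h_+(\psi),\ell h_-(\psi)\}-4\beta\quad a.e. \tag{5.2}$$

*Let $\gamma\in(0,1]$ satisfy $\gamma|H|<\beta$ on the unit neighborhood of $\psi([0,T])$. Fix $\Delta\in\mathbb R$ and $\zeta>0$. Almost surely, for all large $N$, there is a sequence $(b_n)_{0\le n\le M}$ with*

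$$\max_n|b_n/N-\Delta-R_\psi(n/N)|\le\zeta,$$

*such that (5.1) holds whenever $0<n<M$, $\varepsilon\in I_N$, and*

$$\Lambda\,\big|\big(\theta^\varepsilon_{n-1}-\psi((n-1)/N)\big)^\perp\big|\le\beta. \tag{5.3}$$

Condition (5.3) is vacuous when $d=1$. The reflection $(\ell\theta,x)\mapsto(-\ell\theta,-x)$ preserves (C1)–(C4). So the lemma also supplies a lower barrier when (5.2) is replaced by

$$\ell\dot\psi\ge\min\{\ell h_+(\psi),\ell h_-(\psi)\}+4\beta\quad\text{a.e.} \tag{5.4}$$

*Proof.* Take a fine partition of $[0,T]$. Enlarge its intervals slightly, within $[0,T]$, to intervals $J_1,\dots,J_p$ such that only consecutive ones overlap. Put $\psi_j=\psi-j\delta e_1$. If the partition is fine and $\delta>0$ is small, we can choose $h_j\in\{h_+,h_-\}$ with

$$w_j:=\ell h_j(\psi_j)-\ell\dot\psi_j\ge3\beta\quad\text{a.e. on }J_j.$$

For $n/N\in J_j$, put $\vartheta_n=(s_n,\psi^\perp(n/N))$ and consider the recursion

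$$x_{n+1}=f(s_n,x_n,U_{n+1}),\qquad s_{n+1}=s_n+\frac1N\ell H(\vartheta_n,x_{n+1},U_{n+1})-\int_{n/N}^{(n+1)/N}w_j. \tag{5.5}$$

If $h_j=h_+$, prescribe $x_n=0$ and $s_n=\ell\psi_j(n/N)$ at the first index, and solve forward.

If $h_j=h_-$, prescribe these values at the last index, and solve backward. This is possible for $N>\Lambda$. The second equation determines $s_n$ from $(s_{n+1},x_{n+1},U_{n+1})$, and the first then determines $x_n$.

By linear growth of $H$, the result is a slow path. It is forward in the first case and backward in the second. Lemma 4.1 and Gronwall's inequality, applied in the corresponding direction, give $s_n=\ell\psi_j(n/N)+o(1)$ uniformly, a.s. Then (3.2) yields

$$(x_n-x_m)/N=R_{\psi_j}(n/N)-R_{\psi_j}(m/N)+o(1). \tag{5.6}$$

We check (5.1) for this piece at an interior index $n$. If $x^\varepsilon_{n-1}\le x_{n-1}$ and $x^\varepsilon_n=x_n$, monotonicity of $f$ forces $\ell\theta^\varepsilon_{n-1}\ge s_{n-1}$. The quantity $\ell\theta+\varepsilon\ell H(\theta,x,u)$ increases with $\ell\theta$ when $\varepsilon\Lambda<1$. Using (5.3) and the bound on $\gamma$, we obtain

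$$\ell\theta_n^\varepsilon\ge s_{n-1}+\varepsilon\,\ell H(\vartheta_{n-1},x_n,U_n)-\varepsilon\beta>s_{n-1}+\frac1N\ell H(\vartheta_{n-1},x_n,U_n)-\frac{3\beta}N\ge s_n.$$

Hence $x^\varepsilon_{n+1}>x_{n+1}$. The same holds for every integer translate of the piece.

It remains to join the pieces. Translate the first by an integer so that it starts within one of $N\Delta$. Translate each later piece so that it is within one of its predecessor at the middle of their overlap. We have $r(\ell\psi_{j+1})<r(\ell\psi_j)$. So by (5.6), piece $j+1$ is strictly above piece $j$ at the start of the overlap, and strictly below it at the end.

Let $b_n$ be the minimum of the pieces defined at $n$. For $0<n<M$, a piece attaining this minimum has $n$ as an interior index, and it is at least $b_{n\pm1}$ at $n\pm1$. Thus $(b_n)$ inherits (5.1). For small $\delta$, (5.6) and continuity of $r$ give the stated approximation. ∎

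We now prove Theorem 3.8. It suffices to treat a dense set of targets $\phi$ and arbitrarily small $\gamma$. If $S^T=\{\theta^0\}$, the result follows from Theorem 3.7, so we exclude this case.

**Step 1: preparing the target.** After an arbitrarily small change of $\phi$ within $S^T$, and possibly a reflection, there are times $0\le\tau_1<\tau_2\le T$ with the following properties.

(a) We have $\phi=\theta^0$ on $[0,\tau_1]$ and $\ell\phi>\ell\theta^0$ on $(\tau_1,\tau_2]$. Also, $\ell\theta^0$ is strictly monotone on $[0,2\tau_2]$.

(b) Arbitrarily close to $\phi$ there are Lipschitz functions $\overline\psi$ and $\underline\psi$ that satisfy (5.2) and (5.4), respectively, for some $\beta>0$, and for which $\max_{[0,\tau_2]}(R_{\theta^0}-R_{\overline\psi})>0$. If $d>1$, then $\beta$ can be kept fixed as they approach $\phi$.

Suppose first that $d>1$. By (C4) we may assume $\ell h_->\ell h_+$ everywhere. Alter the control of $\phi$ slightly so that it is bounded away from $0$ and $1$. Take $\tau_1=0$ and $\tau_2$ small, so that (a) follows from (C3). For (b), take $\underline\psi=\phi$ and $\overline\psi=\phi-\delta_1e_1$ with $\delta_1>0$ small.

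Now suppose $d=1$. Let $\tau_*<T$ be the infimum of the times at which $h_+(\theta^0)\ne h_-(\theta^0)$. Every member of $S^T$ equals $\theta^0$ on $[0,\tau_*]$. Choose $\tau_1>\tau_*$, close to $\tau_*$, at which the fields differ. We may assume that $h_->h_+$ there. Change the control to $0$ on $[0,\tau_1]$ and to $1$ on a short interval $[\tau_1,\tau_2]$. This gives (a), since a nonconstant solution of a scalar Lipschitz ODE is strictly monotone.

For (b), choose a smooth nonzero $\chi\ge0$ supported in a compact subinterval of $(0,\tau_1)$ on which $h_-(\theta^0)>h_+(\theta^0)$. Put

$$\overline\psi=\phi-\delta_1\chi+\delta_2e^{-(\Lambda+1)\tau},\qquad\underline\psi=\phi-\delta_2e^{-(\Lambda+1)\tau}.$$

The exponential term gives (5.4) everywhere, and (5.2) off the support of $\chi$, with $4\beta=\delta_2e^{-(\Lambda+1)T}$. On the support of $\chi$, the gap between the fields gives (5.2) when $\delta_1,\delta_2$ are small. The maximum in (b) is positive when $\delta_2$ is small enough in terms of $\delta_1$.

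**Step 2: the winding determines the estimates.** Suppose $\vartheta\in S^T$ and $R_\vartheta=R_\phi$ on $[0,\tau]$. Then $\ell\vartheta=\ell\phi$ there, because $r$ is strictly increasing. If $d>1$, the control of $\vartheta$ must be

$$\alpha=\frac{\ell\dot\phi-\ell h_+(\vartheta)}{\ell h_-(\vartheta)-\ell h_+(\vartheta)}.$$

Substitution in (3.1) gives an equation, locally Lipschitz in $\vartheta$, that $\phi$ also solves. In every dimension, therefore, $\vartheta=\phi$ on $[0,\tau]$.

Put $\eta'=\eta/3$, reducing it to at most $\beta/(3\Lambda)$ if $d>1$. By compactness of $S^T\times[0,T]$ there is $\omega>0$ such that, for all $\vartheta\in S^T$ and $\tau\le T$,

$$\sup_{[0,\tau]}|R_\vartheta-R_\phi|\le3\omega\quad\Longrightarrow\quad\sup_{[0,\tau]}|\vartheta-\phi|\le\eta'.$$

Decrease $\omega$ so that also $R_\phi(\tau_2)-R_{\theta^0}(\tau_2)>2\omega$.

For $\varepsilon\in I_N$ and $k\le M$ we have $|\theta_k^\varepsilon-\theta^\varepsilon(k/N)|\le C\gamma$. Theorem 3.7 now gives the following. If $\gamma$ is small, then a.s., for all large $N$, all $\varepsilon\in I_N$, and all $n\le M$,

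$$\max_{k\le n}|x_k^\varepsilon/N-R_\phi(k/N)|\le2\omega\quad\Longrightarrow\quad\max_{k\le n}|\theta_k^\varepsilon-\phi(k/N)|\le2\eta'. \tag{5.7}$$

**Step 3: the corridor.** For $z\in\{1,1+\gamma\}$ put

$$R_z(\tau)=\int_0^\tau r(\ell\theta^0(zt))\,dt,\qquad\Delta_z=\max_{[0,\tau_2]}(R_z-R_{\overline\psi}).$$

The runs with gains $z/N$ are forward paths. By Lemma 4.1, Gronwall's inequality, and (3.2), they satisfy

$$x_n^{z/N}/N=R_z(n/N)+o(1)\quad\text{uniformly, a.s.} \tag{5.8}$$

For small $\gamma$ both numbers $\Delta_z$ are positive, by (b). They are distinct, because by (a) the function $R_{1+\gamma}-R_1$ has a constant strict sign on $(0,\tau_2]$. Choose $\Delta$ strictly between them, and define

$$\overline B=\Delta+R_{\overline\psi},\qquad\underline B=-\omega+R_{\underline\psi}.$$

By (a), $R_\phi-R_{\theta^0}$ starts at zero and is nondecreasing on $[0,\tau_2]$. So $\Delta$ becomes small if we first take $\overline\psi,\underline\psi$ close to $\phi$ and then take $\gamma$ small. In this way we arrange that $\overline\psi,\underline\psi$ are within $\eta'$ of $\phi$, and that $\overline B$, $\underline B$, $R_z$ are within $\omega/8$ of $R_\phi$, $R_\phi-\omega$, $R_{\theta^0}$, respectively. In particular $\underline B<\overline B$ and $\underline B(0)<0<\overline B(0)$.

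The curve $R_z$ with $\Delta_z<\Delta$ stays strictly below $\overline B$ on $[0,\tau_2]$, and is strictly below $\underline B$ at $\tau_2$. The other curve is strictly above $\overline B$ at some $\tau\le\tau_2$. This forces $R_\phi-R_{\theta^0}<\omega/4$ at $\tau$, and hence on $[0,\tau]$. So that curve stays strictly above $\underline B$ on $[0,\tau]$.

Use Lemma 5.2, with $\zeta$ small, to obtain an upper barrier $(\overline b_n)$ and a lower barrier $(\underline b_n)$ with profiles $\overline B$ and $\underline B$. Almost surely, for large $N$, the following statements hold.

* We have $\underline b_n<\overline b_n$ for $n\le M$, and $\underline b_0<x_*<\overline b_0$.
* By (5.8), the run at one endpoint of $I_N$ first leaves the corridor $[\underline b_n,\overline b_n]$ upward. The run at the other endpoint first leaves it downward.
* As long as a run has stayed in the corridor, (5.7) applies to it, and so (5.3) holds for both barriers.

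**Step 4: shooting.** Let $I^+$ and $I^-$ be the sets of gains in $I_N$ whose first exit occurs by time $M$ and is upward or downward, respectively. These sets are disjoint and nonempty.

Suppose $\varepsilon\in I^+$ exits at time $n$. If $x_k^\varepsilon=\underline b_k$ for some $0<k<n$, the lower barrier property would give a downward exit at time $k+1\le n$, which is impossible. Hence $x_k^\varepsilon>\underline b_k$ for all $k\le n$, and $x_n^\varepsilon>\overline b_n$. These finitely many strict inequalities persist for nearby gains. Thus $I^+$ is open in $I_N$, and so is $I^-$ by the same argument.

Since $I_N$ is connected, some gain belongs to neither set. Its run stays in the corridor up to time $M$. By (5.7), $\|\theta^\varepsilon-\phi\|\le2\eta'+C\gamma+o(1)$, which is at most $\eta$ for small $\gamma$ and large $N$. ∎

## 6. Proof of Theorem 3.2

All runs stay in a fixed compact interval over the horizon. After changing $H$ outside it, we may assume that $H$ and its first two derivatives are bounded. Here $h(\theta)=\int_0^1H(\theta,x)\,dx$. Put $\tilde H=H-h$ and $m=\lfloor N^{2/3}\rfloor$.

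Over $m$ steps, the fluctuations of the estimate alter the phase by an amount of order one. The same balance sets the length scale in the theory of weak pinning [17].

**Upper bound.** Divide $[1/N,3/N]$ into $2N^2$ closed cells of length $N^{-3}$. Fix a cell $Q$ and $\varepsilon_0\in Q$. Put

$$t_j=\max_{\varepsilon\in Q}\theta^\varepsilon_{jm},\qquad\Phi(\theta)=\theta+\varepsilon_0h(\theta).$$

For large $N$, each step of (1.1) is a homeomorphism of $\mathbb R\times\mathbb T$. The estimate after $m$ steps therefore has no local maximum as a function of the starting point. Its maximum over $(-\infty,t_j]\times\mathbb T$ is attained on the boundary. To bound $t_{j+1}$, it thus suffices to consider orbits $(\theta_k,x_k)_{k\le m}$ started at time $jm$ from $(t_j,x)$, with arbitrary $x$ and $\varepsilon\in Q$.

Set $\bar\theta_k=\Phi^k(t_j)$ and $p_k=\sum_{i<k}(\bar\theta_i+U_{jm+i+1})$. Given $\mathcal F_{jm}$, the variables $p_1,\dots,p_m$ are independent and uniform modulo one. Define

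$$\Sigma_k(z)=\sum_{i=1}^k\tilde H(\bar\theta_{i-1},z+p_i),\qquad\Gamma_j=m^{-1/2}\max_{k\le m}\|\Sigma_k\|_{C^1(\mathbb T)}.$$

Apply Theorem 9.1 in the Sobolev space $W^{2,2}(\mathbb T)$, which embeds in $C^1(\mathbb T)$. It gives $P[\Gamma_j>t\mid\mathcal F_{jm}]\le2e^{-ct^2}$.

Write $y_k=\theta_k-\bar\theta_k$ and $z_k=x+\sum_{i<k}y_i$, so that $x_k=z_k+p_k$. Summation by parts gives

$$\sum_{i=1}^k\tilde H(\bar\theta_{i-1},x_i)=\Sigma_k(z_k)+\sum_{i=1}^{k-1}[\Sigma_i(z_i)-\Sigma_i(z_{i+1})].$$

The right side is at most $m^{1/2}\Gamma_j(1+\sum_{i<k}|y_i|)$ in absolute value. Since $\varepsilon m^{1/2}\le C/m$ and $|\varepsilon-\varepsilon_0|\le N^{-3}$, it follows that

$$|y_k|\le\frac Cm(1+\Gamma_j)\Big(1+\sum_{i<k}|y_i|\Big).$$

Gronwall's inequality yields $t_{j+1}\le\Phi^m(t_j)+Cm^{-1}e^{C\Gamma_j}$. The map $\Phi$ is increasing and $(1+C/N)$-Lipschitz. Hence, for $jm\le TN+m$,

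$$t_j\le\theta^0(jm\varepsilon_0)+\frac CN+\frac Cm\sum_{i<j}e^{C\Gamma_i}.$$

There are $O(N^{1/3})$ summands, with bounded conditional moments of every order. By Burkholder's inequality their sum is at most $CN^{1/3}$, outside an event of probability $O(N^{-4})$. The minimum over $Q$ is treated in the same way. Within a block the estimates move by $O(m/N)=O(N^{-1/3})$. A union bound over the cells and the Borel–Cantelli lemma complete the upper bound.

**Lower bound.** Choose $T'\le T/2$ and a compact neighborhood $O$ of $\theta^0([0,T'])$ such that $H(\theta,\cdot)$ is nonconstant for all $\theta\in O$. Put $M=\lfloor T'N\rfloor$, and define $I_N$ with $\gamma=N^{-2/5}$. Fix $C_0>\sup|H|$ and a small $\eta>0$.

Starting from $b_0=x_*$ and $s_0=\theta_*-\eta N^{-1/3}$, consider

$$b_{n+1}=b_n+s_n+U_{n+1},\qquad s_{n+1}=s_n+N^{-1}[H(s_n,b_{n+1})-C_0\gamma]. \tag{6.1}$$

At each time $jm$ we allow $s_{jm}$ to be lowered by $1/m$ before continuing. Whatever choices are made, $(b_n)$ and its integer translates satisfy (5.1) for all $\varepsilon\in I_N$. Indeed, as in Lemma 5.2, touching at time $n$ implies $\theta^\varepsilon_{n-1}\ge s_{n-1}$, and hence $\theta^\varepsilon_n>s_n$.

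We make the choice after inspecting the next $m$ innovations. Let $V$ and $\hat V$ be the values of $(m/N)\sum\tilde H(s_n,b_{n+1})$ over the block, without and with the lowering. Lower exactly when $\hat V-1>V$. Apart from the drift $N^{-1}\sum[h(s_n)-C_0\gamma]$, block $j$ then adds $V_j^*/m$ to $s$, where $V_j^*=\max(V,\hat V-1)$.

Given $\mathcal F_{jm}$, both $V$ and $\hat V$ are centered martingale sums with bounded moments of every order. Therefore

$$\kappa_j:=E[V_j^*\mid\mathcal F_{jm}]=E[(\hat V-V-1)^+\mid\mathcal F_{jm}]\in[0,C].$$

**Lemma 6.1** (proved in section 8). *There is $c>0$ such that, for large $N$, $\kappa_j\ge c$ whenever block $j$ starts in $O$.*

By Burkholder's inequality and Borel–Cantelli, the partial sums of $V_j^*-\kappa_j$ are uniformly $o(N^{1/3})$ a.s. By Theorem 9.1, the partial sums of $\tilde H/N$ within all blocks, for both continuations, are uniformly $o(N^{-1/3})$ a.s. Let $\kappa(t)=\kappa_j$ for $jm\le Nt<(j+1)m$. Since $\gamma=o(N^{-1/3})$, we obtain, uniformly in $n\le M$,

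$$s_n=\theta_*+\frac1N\sum_{k<n}h(s_k)+N^{-1/3}\Big(-\eta+\int_0^{n/N}\kappa(t)\,dt+o(1)\Big).$$

Gronwall's inequality gives $s_n-\theta^0(n/N)=O(N^{-1/3})$. So all blocks start in $O$, and $c\le\kappa(t)\le C$. Linearization now gives

$$s_n=\theta^0(n/N)+N^{-1/3}\big(v_N(n/N)+o(1)\big),\qquad\dot v_N=h'(\theta^0)v_N+\kappa,\quad v_N(0)=-\eta.$$

Thus $-C\eta+ct\le v_N(t)\le-c\eta+Ct$, with constants independent of $\eta$. Fix $\eta$ small enough that, for a nonrandom $c_1>0$,

$$\min_{t\le T'}\int_0^tv_N\le-c_1,\qquad\int_0^{T'}v_N\ge c_1. \tag{6.2}$$

For the two endpoints of $I_N$, Theorem 9.1 and Gronwall's inequality give $\theta_n^\varepsilon=\theta^0(n\varepsilon)+O(N^{-1/2}\log N)$ uniformly, a.s. Both runs therefore satisfy

$$x_n^\varepsilon-b_n=-N^{2/3}\Big(\int_0^{n/N}v_N+o(1)\Big).$$

Consider the continuous function $\Delta(\varepsilon)=\max_{n\le M}(x_n^\varepsilon-b_n)$. By (6.2) it is at least $c_1N^{2/3}/2$ at both endpoints. Since $v_N$ is bounded, these two maxima occur at times $n\ge c_2N$, for some $c_2>0$. At all such times the difference $x_n^{(1+\gamma)/N}-x_n^{1/N}$ has the sign of $h(\theta_*)$ and magnitude at least $c\gamma N=cN^{3/5}$. So the endpoint values of $\Delta$ differ by more than one.

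It follows that $\Delta(\varepsilon)$ is a positive integer $k$ for some $\varepsilon\in I_N$. The corresponding run touches $(b_n+k)$ and never exceeds it. It cannot touch at $n=0$, since $k>0$. It cannot touch at $0<n<M$, by (5.1). Hence $x^\varepsilon_M>b_M$, and (6.2) gives

$$\sum_{n<M}[\theta_n^\varepsilon-\theta^0(n/N)]>\sum_{n<M}[s_n-\theta^0(n/N)]\ge c_1N^{2/3}/2.$$

As $\theta^0(n\varepsilon)-\theta^0(n/N)=O(\gamma)$, we conclude that $\|\theta^\varepsilon-\theta^0\|\ge cN^{-1/3}$. Taking $N=\lfloor1/a\rfloor$ finishes the proof. ∎

## 7. Proof of Theorem 3.4

Compose $F$ and $G$, in the variable $\theta$, with a smooth compactly supported map that is the identity near $\theta^0([0,T])$. The constants in (C5) and (C6) then become global. Estimate (7.3) below shows that, a.s., this does not change the runs over the horizon for small gains.

For (i) we may assume that $\mathcal E$ is countable and contains the rationals in $(0,1]$. The assertion for all gains then follows by continuity.

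**Notation 7.1.** Here $N$ runs through the powers of two, $L=\lceil\log^2N\rceil$, and $\mathcal E_N=\mathcal E\cap[1/(2N),1/N]$. Times satisfy $n\le3TN$. Write $Z_n^\varepsilon=(\theta^\varepsilon_n,X^\varepsilon_n)$, and use the distance $|z-z'|=|\theta-\theta'|+\rho(x,x')$ for such pairs. Put $E_k=E[\,\cdot\mid\mathcal F_k]$.

The following inequality controls all gains at once, using only first-moment regularity.

**Lemma 7.2** (proved in section 8). *Let $\zeta_k^\varepsilon$, $\varepsilon\in\mathcal E_N$, be real martingale differences, bounded by a constant independent of $N$, such that*

$$E_{k-1}|\zeta_k^\varepsilon-\zeta_k^{\varepsilon'}|\le N|Z^\varepsilon_{k-1}-Z^{\varepsilon'}_{k-1}|.$$

*There is $s_0>0$, independent of $N$, such that for each $s\in(0,s_0]$, outside an event of probability $CN^3e^{-L}$,*

$$\Big|\sum_{k\le n}\zeta_k^\varepsilon\Big|\le s\sum_{k\le n}(\zeta_k^\varepsilon)^2+\frac Ls\qquad\text{for all }\varepsilon\in\mathcal E_N,\ n\le3TN.$$

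*In particular, $s=N^{-1/2}$ gives the bound $CL\sqrt N$.*

**Step 1: martingale decomposition.** By (C5), $P_\theta^kg_\theta$ is within $C\lambda^k$ of $h(\theta)$. It is $C\lambda^k$-Lipschitz in $x$ and $C$-Lipschitz in $\theta$. Summing over $k$ shows that $\nu_\theta(x)$ is bounded, Lipschitz in $x$, and $1/2$-Hölder in $\theta$. Consequently

$$E|D(z,U)-D(z',U)|^2\le C|z-z'|,\qquad\sum_i|\sigma_i(\theta)-\sigma_i(\theta')|^2\le C|\theta-\theta'|. \tag{7.1}$$

The second bound uses Parseval's identity and $E\rho(Y_0(\theta),Y_0(\theta'))\le C|\theta-\theta'|$.

Let $\nu^L$ be the sum of the first $L$ terms of $\nu$, and define $D^L$ from $\nu^L$ as $D$ was defined from $\nu$. Then $D^L$ is bounded and centered, $|D-D^L|\le C\lambda^L$, and

$$E|D^L(z,U)-D^L(z',U)|\le CL|z-z'|.$$

Put $\mathcal M_n^\varepsilon=\sum_{k\le n}D^L(Z^\varepsilon_{k-1},U_k)$. We have $\nu^L_\theta-P_\theta\nu^L_\theta=g_\theta-h(\theta)+O(\lambda^L)$. Also, $\nu^L_\theta$ changes by $O(L/N)$ when $\theta$ makes one step. Telescoping therefore gives

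$$\theta_n^\varepsilon=\theta_*+\varepsilon\sum_{k<n}h(\theta_k^\varepsilon)+\varepsilon\mathcal M_n^\varepsilon+O(L/N). \tag{7.2}$$

Apply Lemma 7.2 to each coordinate and use Gronwall's inequality. Outside an event of probability $CN^3e^{-L}$,

$$\sup_{\varepsilon\in\mathcal E_N}\max_n|\theta_n^\varepsilon-\theta^0(n\varepsilon)|\le CLN^{-1/2}. \tag{7.3}$$

**Step 2: reduction to a small net of gains.** Put $J=\lceil N^{1/400}\rceil$. Take a net of $J$ rational gains such that each $\varepsilon\in\mathcal E_N$ is within $1/(NJ)$ of a net point $\varepsilon_0$. We use Lemma 7.2 a bounded number of times for each net point, so the exceptional probabilities are summable. The following estimates thus hold a.s. for large $N$, uniformly over such pairs.

By (7.3), $|\theta_n^\varepsilon-\theta_n^{\varepsilon_0}|\le C/J$. Put $\rho_k=\rho(X_k^\varepsilon,X_k^{\varepsilon_0})$, and apply the lemma to $\rho_k-E_{k-1}\rho_k$. With (2.1) this gives

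$$\sum_k\rho_k\le\lambda\sum_k\rho_k+CN/J+CL\sqrt N,$$

so that $\sum_k\rho_k\le CN/J$.

Let $\zeta_k$ be a coordinate of $D^L(Z^\varepsilon_{k-1},U_k)-D^L(Z^{\varepsilon_0}_{k-1},U_k)$. The lemma applied to $\zeta_k^2-E_{k-1}\zeta_k^2$ gives $\sum_k\zeta_k^2\le CLN/J$. Applied to $\zeta_k$ itself, with $s=(J/N)^{1/2}$, it then gives

$$\max_n|\mathcal M_n^\varepsilon-\mathcal M_n^{\varepsilon_0}|\le CL(N/J)^{1/2}. \tag{7.4}$$

On the Gaussian side, the field $(z,\tau)\mapsto W^{z/N}(\tau)$ on $[1/4,1]\times[0,3T]$ has a law that does not depend on $N$. By (7.1), its increments have variance at most $C(|z-z'|+|\tau-\tau'|)$. The theorems of Kolmogorov and Fernique show that its $1/3$-Hölder norm $\Xi_N$ has Gaussian tails. Since $N$ is dyadic,

$$\Xi_N=O(\sqrt{\log\log N})\quad\text{a.s.} \tag{7.5}$$

Writing $\hat{\mathcal M}_n^\varepsilon=\varepsilon^{-1/2}W^\varepsilon(n\varepsilon)$, we obtain

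$$\max_n|\hat{\mathcal M}_n^\varepsilon-\hat{\mathcal M}_n^{\varepsilon_0}|\le C\,\Xi_NN^{1/2}J^{-1/3}. \tag{7.6}$$

**Step 3: one coupling for all gains.** For $M=2^l$, $l\ge0$, put $K=2^{\lfloor l/50\rfloor}$ and $q=2^{\lfloor l/2\rfloor}$. Divide $(M,2M]$ into $K$ equal segments, and let $\vartheta_j=\theta^0(3Tj/K)$ for $1\le j\le K$. Define vectors $S_M,\hat S_M\in\mathbb R^{dK^2}$ whose entries, indexed by a segment $I$ and by $j$, are

$$M^{-1/2}\sum_{k\in I}D_k(\vartheta_j)\qquad\text{and}\qquad M^{-1/2}\sum_i\int_I\sigma_i(\vartheta_j)\,dB_i.$$

These two vectors have the same covariance.

Form $S_M'$ from $S_M$ by restarting the frozen chains at $x_*$ at every multiple of $q$. Orthogonality of martingale differences, (2.1), and (7.1) give

$$E|S_M-S'_M|^2\le CK/q. \tag{7.7}$$

The vector $S_M'$ is a sum of $M/q$ independent centered vectors. By Burkholder's inequality each has third absolute moment at most $C(Kq/M)^{3/2}$. Theorem 9.2 places the law of $S'_M$ within Prohorov distance

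$$CK^{2/3}\big(K^{3/2}M^{-1/4}\big)^{2/9}\le CM^{-1/30}$$

of the centered Gaussian law with the same covariance. A centered Gaussian pair with the joint covariance of $(S_M,S'_M)$ also satisfies (7.7). Hence the laws of $S_M'$ and $\hat S_M$ are within Prohorov distance $CM^{-1/30}$.

As $M$ varies, the $S'_M$ are independent, and so are the $\hat S_M$. Take the product of the couplings supplied by Theorem 9.2. Using regular conditional distributions, extend it to a joint law of $\{U_n\}$ and $\{B_i\}$. By Borel–Cantelli and (7.7),

$$|S_M-\hat S_M|=O(M^{-1/30})\quad\text{a.s.} \tag{7.8}$$

**Step 4: approximation on the net.** Fix a net point $\varepsilon$. On each segment let $\vartheta(k)$ be the constant $\vartheta_j$ for which $3Tj/K$ is nearest to $\varepsilon$ times the left end of the segment. Then $|\vartheta(k)-\theta^0(k\varepsilon)|\le Ck^{-1/50}$ for $2\le k\le3TN$.

For any nonrandom $\vartheta$, iterating (2.1) gives

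$$E\rho(X_k^\varepsilon,Y_k(\vartheta))\le\lambda^k+C\sum_{j<k}\lambda^{k-1-j}E|\theta_j^\varepsilon-\vartheta|.$$

Together with (7.1) and (7.3), this yields

$$E|D^L(Z^\varepsilon_{k-1},U_k)-D_k(\vartheta(k))|^2\le Ck^{-1/50}.$$

By Doob's inequality, replacing the increments of $\mathcal M^\varepsilon$ by $D_k(\vartheta(k))$ causes a maximal error with second moment $O(N^{1-1/50})$. The same bound holds for replacing $\theta^0(\varepsilon s)$ by $\vartheta(\lceil s\rceil)$ in $\hat{\mathcal M}^\varepsilon$. The first time step contributes $O(1)$ in $L^2$.

Next discard, in both sums, the incomplete segment containing $n$. Summing fourth-moment maximal bounds over all segments shows that the largest discarded term has fourth moment at most $C\sum_{M\le3TN}M^2/K=O(N^{2-1/50})$.

The errors so far have second moment $O(N^{1-1/100})$. The probability that they exceed $N^{1/2-1/400}$ at some net point is $O(N^{-1/400})$, which is summable over dyadic $N$.

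The remaining difference consists, for each $M$, of at most $K$ entries of $M^{1/2}(S_M-\hat S_M)$. By (7.8) it is a.s.

$$O\Big(\sum_{M\le3TN}(KM)^{1/2}M^{-1/30}\Big)=O(N^{1/2-1/50}),$$

uniformly over the net. Combining these estimates with (7.4)–(7.6), we find $\delta\in(0,1/4)$ such that

$$\sup_{\varepsilon\in\mathcal E_N}\max_n|\mathcal M_n^\varepsilon-\hat{\mathcal M}_n^\varepsilon|=O(N^{1/2-\delta})\quad\text{a.s.}$$

Insert this in (7.2), and expand $h$ about $\theta^0$ using (7.3). Interpolation is controlled by (7.5). Uniformly on $[0,T]$,

$$\Theta^\varepsilon(\tau)=W^\varepsilon(\tau)+\int_0^\tau\nabla h(\theta^0(s))\Theta^\varepsilon(s)\,ds+O(\varepsilon^\delta).$$

Gronwall's inequality proves (i).

**Step 5: the iterated logarithm.** By (i) and continuity of $\mathcal G$, it suffices to prove (ii) for $W^\varepsilon$, with limit set $K_W$. Since $W^\varepsilon$ is continuous in $\varepsilon$, we may use all gains. Each $W^\varepsilon$ has the same Gaussian law, whose Cameron–Martin unit ball is $K_W$.

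Take $\varepsilon_j=b^{-j}$ with $1<b<2$. By Theorem 9.3, $W^{\varepsilon_j}/\sqrt{2\log\log\varepsilon_j^{-1}}$ approaches $K_W$. By (7.5), the intermediate gains add an error whose upper limit is at most $C(b-1)^{1/3}$. Letting $b\searrow1$ proves approach to $K_W$.

Now take $b$ large. The processes $W^{\varepsilon_j}-W^{\varepsilon_j}(\cdot\wedge T/b)$ are i.i.d., because they use Brownian increments over disjoint intervals. By Theorem 9.3, after normalization they accumulate at $w-w(\cdot\wedge T/b)$ for every $w\in K_W$. Members of $K_W$ are $O(b^{-1/2})$ on $[0,T/b]$. By the preceding paragraph, the same is true asymptotically of the normalized $W^{\varepsilon_j}$. Letting $b\to\infty$ proves (ii). ∎

## 8. Proofs of technical lemmas

*Proof of Lemma 4.1.* We first claim that the expected average of $H$ over $L$ steps of a frozen forward orbit tends to $h_+(\theta)$ as $L\to\infty$, uniformly in the starting point and in $|\theta|\le C$. Indeed, take any starting points and any parameters $\theta_L\to\theta$. By joint continuity of $f$, every weak limit of the expected occupation measures is invariant at $\theta$. It therefore equals $\pi^+_{\ell\theta}$, and the claim follows.

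Fix a large $L$ and cut the slow path into blocks of length $L$. As $N\to\infty$, each block is uniformly within $o(1)$ of the frozen orbit started from its left end. So the conditional mean of $\sum(H_k-h_+(\vartheta_k))$ over a block, given the preceding blocks, is an arbitrarily small multiple of $L$. The centered block sums are bounded martingale differences. Theorem 9.1 gives the exponential estimate, and incomplete blocks contribute $O(L)$.

For a backward path, read the blocks from right to left and use the inverse maps, which are jointly continuous. Along a frozen backward orbit, $x_{k+1}$ is independent of $U_{k+1}$. The limiting mean of $H(\theta,x_{k+1},U_{k+1})$ is therefore $h_-(\theta)$. The rest of the argument is unchanged. ∎

*Proof of Lemma 6.1.* By compactness it suffices to show that $\liminf E(\hat V-V-1)^+>0$ along any sequence $N\to\infty$ for which the starting values of $s$ converge to some $\theta\in O$.

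Let $(s_k,b_k)$ and $(\hat s_k,\hat b_k)$ be the two continuations. Put $Y_k=\hat b_k-b_k$ and $Z_k=m(\hat s_k-s_k)$. Then $(Y_0,Z_0)=(0,-1)$, and

$$Y_{k+1}-Y_k=\frac{Z_k}m,\qquad Z_{k+1}-Z_k=\frac mN\big[H(\hat s_k,b_{k+1}+Y_{k+1})-H(s_k,b_{k+1})\big].$$

Given the past, $b_{k+1}$ is uniform modulo one and $Y_{k+1}$ is known. So the increment of $Z$ has conditional mean $O(|Z_k|/N)$ and conditional variance $m^{-1}(\varsigma(Y_{k+1})^2+o(1))$, where

$$\varsigma(y)=\|H(\theta,\cdot+y)-H(\theta,\cdot)\|_{L^2(\mathbb T)}.$$

The function $\varsigma$ is bounded and Lipschitz. By Theorem 9.4, $(Y_{\lfloor mt\rfloor},Z_{\lfloor mt\rfloor})$ converges in law to the solution of

$$dY=Z\,dt,\qquad dZ=\varsigma(Y)\,dB,\qquad(Y(0),Z(0))=(0,-1).$$

Moreover, $\hat V-V-1=Z_m+O((m/N)\max_k|Z_k|)$. By Fatou's lemma the lower limit in question is at least $EZ(1)^+$.

A nonconstant continuous periodic function has a least positive period, so $\varsigma>0$ on some interval $(-y_0,0)$. At a small fixed time $t_0$, with positive probability, $Y(t_0)$ is in this interval and $Z(t_0)\in(-2,0)$. From such a state, $\varsigma(Y)$ stays bounded below for a definite time, provided $Z$ remains in $[-3,1]$. During that time $Z$ is a Brownian motion run at a speed bounded below. It therefore reaches $1$ before time $1$ with positive probability. Since $Z^+$ is a submartingale, $EZ(1)^+>0$. ∎

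*Proof of Lemma 7.2.* Choose $s_0\le1$ with $s_0\sup|\zeta|\le1/2$ and $\lambda'=\lambda(1+s_0\sup|\zeta|)<1$. The product $\Pi_n^\varepsilon=\prod_{k\le n}(1+s\zeta_k^\varepsilon)$ is a positive martingale of mean one. For two gains put

$$a_n=E\big[\Pi_n^\varepsilon|\theta_n^\varepsilon-\theta_n^{\varepsilon'}|\big],\qquad b_n=E\big[\Pi_n^\varepsilon\rho(X_n^\varepsilon,X_n^{\varepsilon'})\big].$$

Condition (C5) and the martingale property give

$$b_{n+1}\le\lambda'b_n+Ca_n,\qquad a_{n+1}\le a_n+\frac CN(a_n+b_n)+C|\varepsilon-\varepsilon'|.$$

Since $a_0=b_0=0$, it follows that $a_n+b_n\le CN|\varepsilon-\varepsilon'|$ for $n\le3TN$.

Now use the identity

$$\Pi_n^\varepsilon-\Pi_n^{\varepsilon'}=\sum_{k\le n}\Pi_{k-1}^\varepsilon\,s(\zeta_k^\varepsilon-\zeta_k^{\varepsilon'})\prod_{k<j\le n}(1+s\zeta_j^{\varepsilon'}).$$

The last product is positive and has conditional mean one given $\mathcal F_k$. Hence $E|\Pi_n^\varepsilon-\Pi_n^{\varepsilon'}|\le CN^3|\varepsilon-\varepsilon'|$.

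Sum this bound over consecutive points of a finite subset of $\mathcal E_N$, and let the subset increase to $\mathcal E_N$. This gives $E\sup_\varepsilon\Pi_n^\varepsilon\le CN^2$. By Markov's inequality and a union bound over $n$, all the $\Pi_n^\varepsilon$ are at most $e^L$, outside an event of probability $CN^3e^{-L}$. The inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ gives the required upper bound. Replacing $\zeta$ by $-\zeta$ gives the lower bound. ∎

## 9. Useful results

The first result is the Hilbert space form of Azuma's inequality.

**Theorem 9.1** (Pinelis [18]). *Let $M_k$ be a martingale in a separable Hilbert space, with $M_0=0$ and increments of norm at most $b$. Then*

$$P\Big[\max_{k\le n}\|M_k\|\ge t\Big]\le2\exp\big(-t^2/(2nb^2)\big).$$

The next statement combines Yurinskii's estimate [19], in the form given in [9, Theorem 6.7], with Strassen's coupling theorem [6, Theorem 3.1.2].

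**Theorem 9.2.** *Let $u_1,\dots,u_n$ be independent centered vectors in $\mathbb R^k$ with $\beta=\sum E|u_i|^3<1$. The Prohorov distance between the law of their sum and the centered Gaussian law with the same covariance is at most $Ck^{1/3}\beta^{2/9}$, where $C$ is universal. Any two laws on $\mathbb R^k$ at Prohorov distance less than $\delta$ have a coupling $(S,\hat S)$ with $P[|S-\hat S|>\delta]\le\delta$.*

**Theorem 9.3** (Carmona and Kôno [4]; see also Kuelbs [16]). *Let $Y_j$ have a common centered Gaussian law on a separable Banach space, with Cameron–Martin unit ball $K$. Then $K$ is compact and $\operatorname{dist}(Y_j/\sqrt{2\log j},K)\to0$ a.s. If the $Y_j$ are independent, then a.s. every point of $K$ is an accumulation point of this normalized sequence.*

The last result is a special case of [6, Theorem 7.4.1].

**Theorem 9.4.** *Let $b$ and $\sigma$ be Lipschitz. For each $m$, let $\xi^m_k$ be an adapted sequence in a Euclidean space, started at a fixed point. Suppose that, uniformly while $\xi^m_k$ lies in any fixed ball, its next increment is $o(1)$, with conditional mean $m^{-1}(b(\xi_k^m)+o(1))$ and conditional covariance $m^{-1}(\sigma\sigma^\top(\xi^m_k)+o(1))$. Then $\xi^m_{\lfloor mt\rfloor}$ converges in law, as a process, to the solution of $d\xi=b(\xi)\,dt+\sigma(\xi)\,dB$ from that point.*
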